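\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newcommand{\longthmtitle}[1]{\mbox{}{\bf\textit{(#1).}}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\HTV}{H^{\mathrm{TV}}}
\newcommand{\HTI}{H^{\mathrm{TI}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\Large\bf A Square-Root Law for Time-Varying Control Scheduling\\ in Bounded-Degree Undirected Networks with Random Self-Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Controlling a stable linear network of $n$ nodes from one fixed node takes energy exponential in $n$. We determine how much of this cost is removed by a single actuator that may change its node once every $\tau$ units of time. Consider continuous-time dissipative dynamics of bounded norm on any connected undirected graph of bounded degree, with edge weights of at least inverse-polynomial size. We prove that, after an inverse-polynomial random perturbation of the self-loops, the optimal worst-case control energy is $\exp(\Theta(\sqrt{n\tau\log n}))$ with high probability, for $\tau$ from order $(\log n)/n$ up to $n^{1-\varepsilon}$. An explicit greedy schedule attains this order. The result follows from a deterministic theorem that gives the logarithm of the optimal energy, up to constant factors, for every uniformly stable directed network of bounded norm and out-degree. Both results persist under sufficiently fast sampling. Networks with hubs show that a restriction on the degrees is necessary.}

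\section{Introduction}

The control of a large network through a few of its nodes is limited by energy. One control node is often enough to make the dynamics controllable, but some states are then reachable only at a cost exponential in the number $n$ of nodes. Pasqualetti, Zampieri and Bullo~\cite{PZB} proved this for stable undirected networks in discrete time. Yan et al.~\cite{Yan} gave analytical and numerical evidence for the scaling $e^{n/m}$ with $m$ control nodes in continuous time. These results concern time-invariant control schedules (TICS), in which the control nodes never change.

Nozari, Pasqualetti and Cort\'es~\cite{NPC} asked how much is gained by time-varying control schedules (TVCS), and pointed out that this gain has to be weighed against the cost of relocating actuators. They characterized the gain for the trace of the controllability Gramian, a measure that largely ignores the directions that are hard to reach. For the smallest eigenvalue of the Gramian, they observed a gain of nearly three orders of magnitude on a five-node network, but found the problem numerically inaccessible beyond about fifteen nodes. This leaves open whether moving an actuator can overcome the exponential cost, and how often it would have to move.

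Later work on scheduling addresses different questions. Siami, Olshevsky and Jadbabaie~\cite{SOJ} approximate the fully actuated Gramian with a bounded number of active actuators \emph{on average}, which allows all nodes to be actuated at once. Under a hard limit at each step, greedy algorithms are available that guarantee controllability~\cite{BJT} or optimize the average energy~\cite{KSJM}; see also the survey~\cite{survey}. These works do not determine the growth of the optimal energy with $n$. General approximation algorithms are of little help, since maximizing the smallest eigenvalue under partition constraints is hard to approximate even within exponential factors~\cite{BX}. In continuous time, arbitrarily fast switching reproduces convex combinations of fixed placements (see, e.g.,~\cite{HKT}), but this disregards the cost of relocation. We are not aware of an earlier subexponential energy bound, over general sparse graphs, for one actuator that moves at a bounded rate.

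In this paper, we require the actuator to stay at each node for a \emph{dwell time} $\tau$. We show that, for stable directed networks of bounded out-degree, the logarithm of the optimal energy is of order
\[
\sqrt{n\tau\log n}+\Gamma(\tau).
\]
Here, $\Gamma(\tau)$ is the cost of a static set of nodes from which all modes of the network are visible, time is normalized by the norm of the dynamics, and $\tau$ ranges from order $(\log n)/n$ to $n^{1-\varepsilon}$. We then show that, on every connected undirected graph of bounded degree whose edges are not too weak, a small random perturbation of the self-loops makes the second term at most a constant multiple of the first. For such networks, one move per unit time lowers the energy from at least $e^{cn}$ to $\exp(\Theta(\sqrt{n\log n}))$. The order of the exponent is the same for lines, lattices, trees and expanders.

\section{Notation and Preliminaries}

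We write $e_v$ for the $v$th standard basis vector, $\|\cdot\|$ for the Euclidean and induced norms, and $G[I,J]$ for the submatrix of $G$ with rows $I$ and columns $J$. Logarithms are natural and $\log^+=\max\{\log,0\}$. We fix parameters $a,b,\beta\ge1$ and $\alpha,\varepsilon\in(0,1)$. Positive constants $c,C,C_0,\dots$, and the meaning of ``large $n$'', depend only on these parameters. The values of $c$ and $C$ may change between occurrences.

\subsection{Networks}

A \emph{network} is a matrix $M\in\real^{n\times n}$ with node set $\Nc=\{1,\dots,n\}$, $n\ge2$. We choose the unit of time so that $\|M\|\le1$, and write $L=M^T$. A node $u\ne v$ is an out-neighbor of $v$ if $M_{uv}\ne0$, and the integer $\Delta\in[1,n]$ bounds the number of out-neighbors of every node. The network is undirected if $M=M^T$.

We call the network \emph{dissipative} if there is a subspace $Y$ with $\dim Y\ge\alpha n$ such that
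\begin{equation}\label{eq:decay}
\|e^{tL}y\|\le\beta e^{-\alpha t}\|y\|,\qquad y\in Y,\ t\ge0,
\end{equation}
and \emph{stable} if this holds with $Y=\real^n$. An undirected network with $\tr M\le-2\alpha n$ is dissipative, because at least $\alpha n$ of its eigenvalues are at most $-\alpha$.

\subsection{Random self-loops}

Let $M=M_0+\diag(\xi)$, where $M_0$ is a fixed symmetric matrix of size at most $n$ and the $\xi_v$ are independent with densities bounded by $n^a$. Let $\mathbf 1_B(M)$ be the spectral projection for a Borel set $B$, and $|B|$ the Lebesgue measure of $B$. We use three standard facts. For every node $v$, every value of $(\xi_u)_{u\ne v}$, and every interval $I$,
\begin{align}
\int_\real e_v^T\mathbf 1_B(M)e_v\,d\xi_v&=|B|,\label{eq:avg}\\
\mathbb P(M\text{ has an eigenvalue in }I)&\le n^{a+1}|I|,\label{eq:wegner}\\
\mathbb P(M\text{ has at least two eigenvalues in }I)&\le(\pi n^{a+1}|I|)^2,\label{eq:minami}
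\end{align}
where eigenvalues are counted with multiplicity. These are spectral averaging~\cite{SW}, the Wegner estimate (a consequence of~\eqref{eq:avg}), and the Minami estimate~\cite{Minami,CGK}.

\section{Problem Statement: Control Scheduling with a Limited Relocation Rate}

We index a schedule by \emph{age}, that is, by the time remaining until the horizon $T$. A \emph{$\tau$-schedule} is a right-continuous, piecewise constant map $\iota:[0,T)\to\Nc$ whose jumps are at least $\tau$ apart. The dynamics are
\[
\dot x(t)=Mx(t)+e_{\iota(T-t)}u(t),\qquad u(t)\in\real,
\]
and the controllability Gramian is
\begin{equation}\label{eq:gram}
\Wc=\int_{[0,T)}e^{tM}e_{\iota(t)}e_{\iota(t)}^Te^{tL}\,d\sigma(t),
\end{equation}
with $\sigma$ the Lebesgue measure. The energy $\int u^2dt$ needed to reach the worst unit-norm state from the origin is $1/\lambda_{\min}(\Wc)$.

\begin{definition}\longthmtitle{Energy exponents}
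The exponent $\HTV(\tau)$ is the infimum of $\log(1/\lambda_{\min}(\Wc))$ over all horizons and all $\tau$-schedules. The exponent $\HTI_m$ is the corresponding infimum over all horizons and all sets of $m$ fixed control nodes with independent inputs.
\end{definition}

The relative advantage $\chi$ of~\cite{NPC}, taken for $\lambda_{\min}$ and a free horizon, satisfies $1+\chi=\exp(\HTI_1-\HTV(\tau))$. Replacing $1/\lambda_{\min}(\Wc)$ by $\tr(\Wc^{-1})$ changes each exponent by at most $\log n$.

\begin{problem}\label{prob}
Determine the order of $\HTV(\tau)$ in terms of the network and the dwell time, and construct schedules that attain it.
\end{problem}

We consider dwell times in the range
\begin{equation}\label{eq:range}
\frac{\Delta\log n}{n}\le\tau\le n^{1-\varepsilon}.
\end{equation}

\section{Main Results}

We first introduce the static quantity that enters the answer to Problem~\ref{prob}. We then treat general sparse networks, networks with random self-loops, and sampled networks. All proofs are given in the appendices.

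\subsection{Visibility and Covering Cost}

\begin{definition}\longthmtitle{Visibility and covering cost}
Let $\Rc=\{z\in\mathbb C:\|(zI-L)^{-1}\|\le n^b\}$. The visibility of a nonempty set $S\subseteq\Nc$ is
\[
\omega(S)=\inf_{y\in\real^n,\ \|y\|=1}\ \max_{s\in S}\ \sup_{z\in\Rc}\ |e_s^T(zI-L)^{-1}y|.
\]
The covering cost of the network is $\Gamma(\tau)=\min_S\{\tau|S|+\log^+(1/\omega(S))\}$.
\end{definition}

The set $\Rc$ may contain points very close to the spectrum, where the resolvent isolates individual modes. Having large visibility is therefore a much weaker property than being a good set of control nodes. In the following case, it reduces to a quantitative form of the eigenvector test for controllability.

\begin{lemma}\longthmtitle{Visibility and eigenvectors}\label{lem:eig}
Suppose that $M=M^T$ and that distinct eigenvalues differ by at least $2n^{-b}$. Let $\nu(S)$ be the minimum of $\max_{s\in S}|\varphi_s|$ over all unit eigenvectors $\varphi$. Then $\nu(S)\le\omega(S)\le n^b\nu(S)$.
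\end{lemma}

\subsection{The Optimal Energy of Sparse Directed Networks}

\begin{theorem}\longthmtitle{Energy of optimal TVCS}\label{thm:det}
Let $n$ be large and let $\tau$ satisfy~\eqref{eq:range}.
\begin{enumerate}
\item[(i)] Every network satisfies $\HTV(\tau)\le C\big(\sqrt{\Delta n\tau\log n}+\Gamma(\tau)\big)$.
\item[(ii)] Every dissipative network satisfies $\HTV(\tau)\ge c\sqrt{n\tau\log n}$ and $\HTI_m\ge cn/m-C$.
\item[(iii)] Every stable network satisfies $\HTV(\tau)\ge c\,\Gamma(\tau)$.
\end{enumerate}
In particular, for stable networks of bounded out-degree, $\HTV(\tau)$ equals $\sqrt{n\tau\log n}+\Gamma(\tau)$ up to constant factors.
\end{theorem}

For a sequence of stable networks of bounded out-degree and a fixed dwell time, TVCS thus has subexponential energy if and only if there are sets of $o(n)$ nodes with visibility at least $e^{-o(n)}$.

The square root comes from a balance between two costs. During one visit to node $v$, a suitably shaped input excites the $\rho$ columns of
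\[
K_v=[\,e_v\ \ Me_v\ \ \cdots\ \ M^{\rho-1}e_v\,]
\]
at a cost $n^{O(\rho)}$. About $n/\rho$ visits are then needed, and compensating for the decay over this time costs $e^{O(n\tau/\rho)}$. The difficulty is to make the directions excited in different visits jointly well conditioned. An input that steers one part of the network disturbs the others, and successive corrections could multiply these costs $n/\rho$ times.

The following schedule avoids this. It takes a set $S$ and a number $h\ge\log^+(1/\omega(S))$.
\begin{enumerate}
\item Set $\rho=\lceil\sqrt{n\tau/(\Delta\log n)}\rceil$, $q=\lceil4n/\rho\rceil$, $T=(q+|S|)\tau$ and $t_k=(k-1)\tau$. For a sufficiently large constant $C_0$, let
\begin{equation}\label{eq:delta}
\Phi=T+\Delta\rho\log n+h,\qquad\delta=e^{-C_0\Phi}.
\end{equation}
\item Starting from $X_0=\delta I$, choose $v_k\in\Nc$ for $k=1,\dots,q$ so as to maximize the determinant of
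\begin{equation}\label{eq:greedy}
X_k=X_{k-1}+e^{t_kM}K_{v_k}K_{v_k}^Te^{t_kL}.
\end{equation}
\item Actuate $v_k$ at the ages $[t_k,t_k+\tau)$. Use the remaining $|S|$ intervals to visit each node of $S$ once.
\end{enumerate}
Given $S$, this requires $O(n^2)$ determinant evaluations. Greedy determinant maximization is a standard method of actuator selection~\cite{SCL}, and we use the familiar observation that one of its increments must be small. The new ingredient is Lemma~\ref{lem:sparse}. It shows that if every nodal signal of a sparse network nearly satisfies a short recurrence for a few steps, then these recurrences remain accurate even near the spectrum. This lets one short visit to each node of $S$ exploit the full visibility $\omega(S)$.

\subsection{The Square-Root Law}

The covering cost can be of order $n\tau$, for instance when an eigenvalue has geometric multiplicity of order $n$. Our main result shows that, in connected undirected networks of bounded degree, this obstruction disappears under a very small perturbation.

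\begin{theorem}\longthmtitle{Square-root law}\label{thm:main}
Let $M_0$ be a symmetric matrix whose graph is connected with degrees at most $\Delta$, and whose nonzero off-diagonal entries have magnitude at least $n^{-a}$. Let $M=M_0+\diag(\xi)$, where the $\xi_v$ are independent with densities bounded by $n^a$. Assume that $\|M\|\le1$ and $\tr M\le-2\alpha n$ almost surely. Then, for large $n$ and with probability at least $1-C/n$,
\[
c\sqrt{n\tau\log n}\ \le\ \HTV(\tau)\ \le\ C\sqrt{\Delta n\tau\log n}
\]
simultaneously for all $\tau$ satisfying~\eqref{eq:range}, while $\HTI_1\ge cn$. The schedule above attains the upper bound when $S$ is any maximal set of nodes at pairwise graph distances greater than $\rho$ and $h=C\Delta\rho\log n$.
\end{theorem}

For example, the $\xi_v$ may be uniform on $[-n^{-a},0]$. Apart from connectivity and the degree bound, the graph is arbitrary. For the networks of Theorem~\ref{thm:main}, we note three consequences.
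\begin{enumerate}
\item If $\tau=1$ and $\Delta=o(n/\log n)$, then $\HTV(1)=o(n)$ and $\chi\ge e^{cn}$.
\item If $\Delta$ is bounded, then at least $c\sqrt{n/(\tau\log n)}$ fixed actuators are needed to match one moving actuator, with $c$ now depending on $\Delta$.
\item If $\Delta$ is bounded, then within the range~\eqref{eq:range} the optimal energy is polynomial in $n$ exactly when $\tau=O((\log n)/n)$.
\end{enumerate}

The proof shows that no eigenvector decays from its largest entry faster than a factor $n^{-C\Delta}$ per edge (Lemma~\ref{lem:random}). Much sharper lower bounds on eigenfunctions are known for random operators on a strip~\cite{GS}. Our purpose requires a bound that holds on every graph.

\subsection{Sampled Networks}

The induction networks of~\cite{NPC} are discrete-time systems with $A=e^{MT_s}$. Their Gramian, multiplied by $T_s$, is~\eqref{eq:gram} with $\sigma$ placing mass $T_s$ at each nonnegative multiple of $T_s$. We take $0<T_s\le1$, let $\tau$ be a multiple of $T_s$, and define the exponents as before.

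\begin{proposition}\longthmtitle{Effect of sampling}\label{prop:sample}
The lower bounds of Theorems~\ref{thm:det} and~\ref{thm:main} hold for sampled networks. In addition, sampled dissipative networks satisfy $\HTV(\tau)\ge cnT_s-C$. The upper bound of Theorem~\ref{thm:det} holds if
\[
\frac{\tau}{T_s}\ge C\,\frac{\sqrt{\Delta n\tau\log n}+\Gamma(\tau)}{\log n},
\]
and that of Theorem~\ref{thm:main} holds if $\tau/T_s\ge C\sqrt{\Delta n\tau/\log n}$.
\end{proposition}

For bounded degree, the square-root law therefore persists up to sampling times of order $\sqrt{\tau(\log n)/n}$, and no further. If the sampling time is a constant, as in the computations of~\cite{NPC}, the energy is exponential under every schedule. The gain comes from shaping the input within each visit.

\section{Case Study: Lines, Rings, and Networks with Hubs}

Let $M=-\frac12I+\frac15G$, where $G$ is the unweighted adjacency matrix of a line or a ring. These networks are stable and need no perturbation. Their distinct eigenvalues differ by at least $c/n^2$, so Lemma~\ref{lem:eig} applies with $b=3$. Each eigenvector satisfies $\varphi_{k+1}=2\cos\theta\,\varphi_k-\varphi_{k-1}$ for some real $\theta$, and hence $|\varphi_k|\le2n\max\{|\varphi_1|,|\varphi_2|\}$. It follows that $\nu(\{1,2\})\ge n^{-3/2}/2$ and $\Gamma(\tau)\le2\tau+C\log n$. By Theorem~\ref{thm:det}, $\HTV(\tau)$ is of order $\sqrt{n\tau\log n}$. On the ring, all schedules with a given horizon have the same Gramian trace, by symmetry. A network can thus gain nothing from TVCS in trace and still gain an exponential factor in energy.

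Hubs limit the benefit of TVCS, because all the unvisited branches of a hub are driven by the same scalar signal.

\begin{proposition}\longthmtitle{Networks with hubs}\label{prop:hub}
Consider the graph formed by a line of $p$ hubs, each carrying $D$ pendant paths of $p$ nodes, so that $n=p(1+Dp)$ and the maximum degree is $\Delta\le D+2$. Every dissipative network on this graph satisfies $\HTV(1)\ge c\sqrt{\Delta n}-C$.
\end{proposition}

Hence, at $\tau=1$, the upper bound of Theorem~\ref{thm:main} is attained on these graphs up to a factor of order $\sqrt{\log n}$. The case $p=1$ is the star, whose energy remains exponential.

\section{Conclusions and Discussion}

We have quantified the trade-off between the benefit of TVCS and the rate of relocation. For stable networks of bounded out-degree and dwell times in~\eqref{eq:range}, the energy exponent is, up to constants, the sum of a universal square-root term and a static covering cost. For the bounded-degree networks of Theorem~\ref{thm:main}, the first term alone gives the order.

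The construction tolerates travel time. If each move takes time $\tau$, during which no input is applied, one can give the visits the ages $0,2\tau,4\tau,\dots$. Proposition~\ref{prop:core} allows arbitrary ages, so only the constants change. If the graph in Theorem~\ref{thm:main} has bounded degree and diameter $O(\log n)$, an actuator that walks along the edges at unit speed therefore achieves energy $\exp(O(\sqrt n\log n))$.

Several questions remain open. Theorem~\ref{thm:det} covers directed networks, but our estimate of the covering cost under random self-loops uses symmetry, and we do not know whether Theorem~\ref{thm:main} extends to all strongly connected digraphs. We have not identified the leading constant in the exponent. Finally, for a given graph of unbounded degree, the two bounds of Theorem~\ref{thm:main} differ by a factor of order $\sqrt\Delta$.

\appendix
\bigskip
\begin{center}{\LARGE\bfseries Appendix}\end{center}

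The proofs apply to both choices of $\sigma$. We use twice that, under~\eqref{eq:range} and for large $n$,
\begin{equation}\label{eq:fact}
\frac{\tau^r}{r!}\le\Big(\frac{e\tau}{r}\Big)^r\le n^{-\varepsilon r/3}\qquad\text{for all integers }r\ge\sqrt{n\tau/\log n}.
\end{equation}

\section{Analysis of the Greedy Schedule}\label{sec:upper}

Let $1\le\rho\le n$. For each node $v$, let $p_v$ be a real polynomial of degree less than $\rho$ whose coefficient vector has Euclidean norm one. Define
\[
[w]=\max_{v\in\Nc}\ \max_{0\le r\le\Delta\rho}|e_v^TL^rp_v(L)w|,\qquad w\in\real^n.
\]
Put $\mu=n^{-b-2}/10$. Call $z\in\mathbb C$ \emph{admissible} if $|z|\le3$, $\|(zI-L)^{-1}\|\le2n^b$, and $z$ is at distance at least $\mu$ from every root of every $p_v$.

\begin{lemma}\longthmtitle{Short recurrences in sparse networks}\label{lem:sparse}
For all $w\in\real^n$, $v\in\Nc$ and admissible $z$,
\begin{align}
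|e_v^Tp_v(L)(zI-L)^{-1}w|&\le n^{C\Delta\rho}\,[w],\label{eq:s1}\\
|e_v^T(zI-L)^{-1}w|&\le n^{C\Delta\rho}\Big([w]+\max_{0\le\ell<\rho}|e_v^TL^\ell w|\Big).\label{eq:s2}
\end{align}
\end{lemma}

\begin{proof}
Write $\|p\|_1$ for the sum of the magnitudes of the coefficients of $p$, so that $1\le\|p_v\|_1\le\sqrt\rho$. If $p_v(z)=\gamma\prod_j(z-\zeta_j)$, then $|\gamma|\prod_j(1+|\zeta_j|)\ge1$. For admissible $z$ we have $1+|\zeta_j|\le4+|z-\zeta_j|$, so $|z-\zeta_j|/(1+|\zeta_j|)\ge\mu/5$. Hence
\begin{equation}\label{eq:pv}
(\mu/5)^\rho\le|p_v(z)|\le\sqrt\rho\,3^\rho.
\end{equation}
Define
\[
g_v(z)=e_v^Tp_v(L)(zI-L)^{-1}w,\qquad\tilde p_v(z)=e_v^T\big(p_v(z)I-p_v(L)\big)(zI-L)^{-1}w.
\]
The identity $(z^\ell I-L^\ell)(zI-L)^{-1}=\sum_{i<\ell}z^{\ell-1-i}L^i$ shows that $\tilde p_v$ is a polynomial, with $|\tilde p_v(z)|\le n^{C\rho}\max_{\ell<\rho}|e_v^TL^\ell w|$ for $|z|\le3$. Moreover,
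\begin{equation}\label{eq:split}
e_v^T(zI-L)^{-1}w=\frac{\tilde p_v(z)+g_v(z)}{p_v(z)}.
\end{equation}
Thus~\eqref{eq:s2} follows from~\eqref{eq:s1} and~\eqref{eq:pv}.

To prove~\eqref{eq:s1}, let $\Nc_v$ consist of $v$ and its out-neighbors, and set
\[
P_v=\prod_{u\in\Nc_v}p_u,\qquad D_{vu}(z)=(zI-L)_{vu}\frac{P_v(z)}{p_u(z)}\quad(u\in\Nc_v).
\]
Each $D_{vu}$ is a polynomial of degree at most $\Delta(\rho-1)+1\le\Delta\rho$, with $\|D_{vu}\|_1\le2\rho^{\Delta/2}$. Substitute~\eqref{eq:split} in row $v$ of $(zI-L)(zI-L)^{-1}w=w$ and multiply by $P_v$. This gives
\[
F_v:=\sum_{u\in\Nc_v}D_{vu}g_u=P_vw_v-\sum_{u\in\Nc_v}D_{vu}\tilde p_u.
\]
The right-hand side is a polynomial. Therefore $F_v$ equals the polynomial part of the Laurent expansion of $\sum_uD_{vu}g_u$ at infinity. Since
\[
g_u(z)=\sum_{r\ge0}z^{-r-1}\,e_u^TL^rp_u(L)w,\qquad|z|>1,
\]
only the terms with $r<\Delta\rho$ contribute to that part. Consequently, $\deg F_v<\Delta\rho$ and
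\[
\|F_v\|_1\le(\Delta+1)\cdot2\rho^{\Delta/2}\cdot\Delta\rho\,[w].
\]
By~\eqref{eq:pv}, $|F_v(z)/P_v(z)|\le n^{C\Delta\rho}[w]$ for admissible $z$. Finally, the definition of $F_v$ says that
\[
(g_v/p_v)_{v\in\Nc}=(zI-L)^{-1}(F_v/P_v)_{v\in\Nc}.
\]
The bound on the resolvent and~\eqref{eq:pv} now give~\eqref{eq:s1}.
\end{proof}

\begin{proposition}\longthmtitle{Every direction is excited in some visit}\label{prop:core}
Let $1\le\rho\le n$ be an integer, $q=\lceil4n/\rho\rceil$, and $\log^+(1/\omega(S))\le h<\infty$. Let $t_1,\dots,t_q$ and $t'_s$, $s\in S$, be arbitrary ages in $[0,T]$. Define $\delta$ and $v_1,\dots,v_q$ by~\eqref{eq:delta} and~\eqref{eq:greedy}, with $C_0$ sufficiently large. Then, for every unit vector $y$, there are a pair $(v,t)$ among the $(v_k,t_k)$ and $(s,t'_s)$ and an integer $0\le\ell<(\Delta+1)\rho$ such that
\[
|e_v^TL^\ell e^{tL}y|>\delta.
\]
\end{proposition}

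\begin{proof}
Suppose that all these quantities are at most $\delta$ for some unit vector $y$. Write $x\lesssim x'$ for $x\le e^{C(T+\Delta\rho\log n)}x'$, with $C$ independent of $C_0$.

\emph{Step 1: A recurrence at every node.} We have $q\rho\le5n$, and each column of $e^{t_kM}K_v$ has norm at most $e^T$. For $C_0\ge4$, this gives $\|X_q\|\le\delta+5ne^{2T}\le1/\delta$. Hence $\det X_q/\det X_0\le\delta^{-2n}$, and there is a $k$ with $\det X_k/\det X_{k-1}\le\delta^{-2n/q}\le\delta^{-\rho/2}$. Fix this $k$. By the greedy choice, \emph{every} node $v$ satisfies
\[
\det\big(I_\rho+K_v^Te^{t_kL}X_{k-1}^{-1}e^{t_kM}K_v\big)\le\delta^{-\rho/2}.
\]
So $K_v^Te^{t_kL}X_{k-1}^{-1}e^{t_kM}K_v$ has an eigenvalue at most $\delta^{-1/2}$. Let $p_v$ be the polynomial whose coefficients form a corresponding unit eigenvector. The Cauchy--Schwarz inequality gives
\[
\big(e_v^Tp_v(L)e^{t_kL}w\big)^2\le\delta^{-1/2}\,w^TX_{k-1}w,\qquad w\in\real^n.
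\]
For $w=L^ry$ with $r\le\Delta\rho$, our assumption on $y$ implies
\[
w^TX_{k-1}w=\delta\|w\|^2+\sum_{i<k}\sum_{\ell<\rho}\big(e_{v_i}^TL^{\ell+r}e^{t_iL}y\big)^2\le\delta+5n\delta^2\le2\delta.
\]
With these polynomials, therefore, $[e^{t_kL}y]\le2\delta^{1/4}$.

\emph{Step 2: Transfer to all ages.} The $p_v$ have at most $n^2$ roots in total. For any center, the radii of the circles that pass within $\mu$ of a root form a set of measure at most $2\mu n^2=n^{-b}/5$. In particular, there is a circle $\mathcal C$ about the origin, with radius in $[3/2,2]$, that consists of admissible points. For $t\in[0,T]$, Cauchy's formula gives
\[
e_v^TL^rp_v(L)e^{tL}y=\frac1{2\pi i}\oint_{\mathcal C}z^re^{(t-t_k)z}\,e_v^Tp_v(L)(zI-L)^{-1}e^{t_kL}y\,dz.
\]
By~\eqref{eq:s1}, we conclude that $[e^{tL}y]\lesssim\delta^{1/4}$ for all $t\in[0,T]$.

\emph{Step 3: The vector $y$ is invisible from $S$.} Let $s\in S$. Apply~\eqref{eq:s2} to $w=e^{t'_sL}y$. By Step 2 and our assumption on the visit $(s,t'_s)$, we get $|e_s^T(zI-L)^{-1}e^{t'_sL}y|\lesssim\delta^{1/4}$ on $\mathcal C$. Integration against $z^\ell e^{-t'_sz}$ yields $|e_s^TL^\ell y|\lesssim\delta^{1/4}$ for $\ell<\rho$. A second application of~\eqref{eq:s2}, now to $w=y$, gives
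\begin{equation}\label{eq:invis}
|e_s^T(zI-L)^{-1}y|\lesssim\delta^{1/4}
\end{equation}
at all admissible $z$.

We extend~\eqref{eq:invis} to every $z_0\in\Rc$. If $|z_0|>2$, use the maximum principle outside $\mathcal C$. If $|z_0|\le2$, a Neumann series shows that the resolvent is analytic and bounded by $2n^b$ on the closed disc of radius $n^{-b}/2$ about $z_0$. By the count in Step 2, this disc contains a circle about $z_0$ of admissible points, and the maximum principle applies again. Thus $e^{-h}\le\omega(S)\lesssim\delta^{1/4}$, which contradicts~\eqref{eq:delta} when $C_0$ is large.
\end{proof}

It remains to pass from derivatives to the Gramian.

\begin{lemma}\longthmtitle{Derivatives from one visit}\label{lem:interp}
Let $\tau\ge1/n$, let $1\le J\le n^4$ be an integer, and let $f$ be a smooth real function with $|f^{(J)}|\le B$ on $[0,\tau]$. In the sampled case, assume $\tau/T_s\ge J$. Then, for $0\le\ell<J$,
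\[
|f^{(\ell)}(0)|\le n^{CJ}\Big(\int_{[0,\tau)}f^2d\sigma\Big)^{1/2}+\frac{B\tau^{J-\ell}}{(J-\ell)!}.
\]
\end{lemma}

\begin{proof}
Choose $\kappa\in[\tau/(2J),\tau/J]$, a multiple of $T_s$ in the sampled case. Averaging over $[0,\kappa)$ with respect to $\sigma$, we find $s\in[0,\kappa)$ with $\kappa\sum_{i<J}f(s+i\kappa)^2\le\int_{[0,\tau)}f^2d\sigma$. Let $P$ be the polynomial of degree less than $J$ that interpolates $f$ at these $J$ points. The $\ell$th derivative at $0$ of each Lagrange basis polynomial has magnitude at most $J^\ell\tau^{J-1-\ell}\kappa^{1-J}\le n^{CJ}$. So $|P^{(\ell)}(0)|$ is bounded by the first term. By Rolle's theorem, $f^{(\ell)}-P^{(\ell)}$ has $J-\ell$ distinct zeros in $[0,\tau]$, and its derivative of order $J-\ell$ is $f^{(J)}$. The interpolation remainder formula bounds its value at $0$ by the second term.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:det}(i)]
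Put $\Lambda=\sqrt{\Delta n\tau\log n}$. By~\eqref{eq:range}, the parameters of the schedule satisfy $\rho\le n$, $q\tau\le5\Lambda$ and $\Lambda\le\Delta\rho\log n\le2\Lambda$. Hence
\begin{equation}\label{eq:Phi}
\log n\le\Lambda\le\Phi\le7\Lambda+\tau|S|+h.
\end{equation}
We claim that the schedule satisfies
\begin{equation}\label{eq:claim}
\lambda_{\min}(\Wc)\ge e^{-C\Phi}\qquad\text{whenever }\Phi\le n^3.
\end{equation}
Given a unit vector $y$, take $v,t,\ell$ from Proposition~\ref{prop:core} and set $f(s)=e_v^Te^{(t+s)L}y$. Then $|f^{(\ell)}(0)|>\delta$, and all derivatives of $f$ are bounded by $e^T$ on $[0,\tau]$. Apply Lemma~\ref{lem:interp} with
\[
J=(\Delta+1)\rho+\lceil C_1\Phi/\log n\rceil\le C\Phi/\log n,
\]
where $C_1\ge1$. By~\eqref{eq:fact}, the remainder term is at most $e^{T-\varepsilon C_1\Phi/3}$, which is at most $\delta/2$ for a large constant $C_1$. Therefore
\[
y^T\Wc y\ge\int_{[0,\tau)}f^2d\sigma\ge\tfrac14\delta^2n^{-CJ}\ge e^{-C\Phi},
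\]
which proves~\eqref{eq:claim}.

Now let $S$ attain $\Gamma(\tau)$ and take $h=\log^+(1/\omega(S))$. Evaluation at $z=2$ shows that $\omega(\Nc)\ge1/(3\sqrt n)$, so $\Gamma(\tau)\le n\tau+\log(3\sqrt n)$. Since also $\Lambda\le n\tau$, we have $\Phi\le n^3$. The result follows from~\eqref{eq:Phi} and~\eqref{eq:claim}.
\end{proof}

\section{Lower Bounds on the Energy}

Apart from Theorem~\ref{thm:det}(iii), these bounds adapt the dimension count of~\cite{PZB}. Extend any schedule to $[0,\infty)$ by keeping its last value. For a unit vector $y\in Y$, let $f_y(t)=e_{\iota(t)}^Te^{tL}y$. By~\eqref{eq:decay}, for every $T_0\ge0$,
\begin{equation}\label{eq:tail}
\lambda_{\min}(\Wc)\le y^T\Wc y\le(T_0+1)\sup_{t\le T_0}f_y(t)^2+Ce^{-2\alpha T_0}.
\end{equation}
Also, all derivatives of $t\mapsto e^{tL}y$ have norm at most $\beta$ for $t\ge0$.

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:det}(ii)]
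Take $r=\lceil\sqrt{n\tau/\log n}\rceil$ and $T_0=\frac\alpha8\sqrt{n\tau\log n}$. The jumps of $\iota$ and the multiples of $\tau$ cut $[0,T_0]$ into at most $2T_0/\tau+2$ pieces of length at most $\tau$. Require the right derivatives of $f_y$ of orders $0,\dots,r-1$ to vanish at the left end of each piece. The number of these linear conditions is at most $\alpha n/2+2r<\alpha n$, so some unit vector $y\in Y$ satisfies them. By Taylor's theorem and~\eqref{eq:fact}, $|f_y|\le\beta n^{-\varepsilon r/3}$ on $[0,T_0]$. Then~\eqref{eq:tail} gives $\lambda_{\min}(\Wc)\le\exp(-c\sqrt{n\tau\log n})$ for large $n$.

For $m$ fixed nodes with input matrix $B$, take $r=\lceil\alpha n/m\rceil-1$ and a unit vector $y\in Y$ with $B^TL^\ell y=0$ for $\ell<r$. Then $\|B^Te^{tL}y\|\le\beta t^r/r!\le\beta2^{-r}$ for $t\le T_0=r/(2e)$. The estimate~\eqref{eq:tail}, with $\|B^Te^{tL}y\|$ in place of $|f_y(t)|$, gives $\lambda_{\min}(\Wc)\le Ce^{-cr}$.
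\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:det}(iii)]
Consider a $\tau$-schedule with $\lambda_{\min}(\Wc)=e^{-E}>0$. By part (ii), $E\ge c\max\{\tau,\log n\}$. Choose $T_0=CE$ so that the last term of~\eqref{eq:tail} is at most $e^{-E}/2$, and let $S=\iota([0,T_0])$. Then $\tau|S|\le T_0+2\tau\le CE$. The circle $|z|=2$ lies in $\Rc$, so~\eqref{eq:tail} and Cauchy's formula give, for every unit vector $y$,
\[
\frac{e^{-E/2}}{\sqrt{2T_0+2}}\le\sup_{t\le T_0}|f_y(t)|\le2e^{2T_0}\max_{s\in S}\sup_{z\in\Rc}|e_s^T(zI-L)^{-1}y|.
\]
Hence $\omega(S)\ge e^{-CE}$ and $\Gamma(\tau)\le CE$.
\end{proof}

\begin{proof}[\bfseries Proof of Proposition~\ref{prop:hub}]
We have $\sqrt{\Delta n}\le\sqrt6Dp$. Since $\lambda_{\min}(\Wc)\le C$ by~\eqref{eq:tail}, we may assume $\alpha Dp>4$. Let $r=\lfloor\alpha Dp/4\rfloor$ and $T_0=r/(2e)$. Require $y$ to vanish on every pendant path that is visited at an age in $[0,T_0]$, and require $L^\ell y$ to vanish at every hub for $\ell<r$. These are at most $(T_0+2+r)p<\alpha n$ conditions, so some unit vector $y\in Y$ satisfies them. A pendant path is attached only to its hub. By induction, $L^\ell y$ therefore vanishes on the visited paths for all $\ell<r$. Taylor's theorem at $t=0$ gives $|f_y|\le\beta2^{-r}$ on $[0,T_0]$, and~\eqref{eq:tail} gives $\lambda_{\min}(\Wc)\le Ce^{-cr}$.
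\end{proof}

\section{Eigenvector Estimates and Remaining Proofs}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:eig}]
For the upper bound, take $y$ to be an eigenvector with eigenvalue $\lambda$ and use $|z-\lambda|\ge n^{-b}$ on $\Rc$. For the lower bound, let $y$ be a unit vector. Its projection $\psi$ onto some eigenspace has norm at least $n^{-1/2}$. The circle of radius $n^{-b}$ about the corresponding eigenvalue lies in $\Rc$. Integration over it gives $|\psi_s|\le n^{-b}\sup_{z\in\Rc}|e_s^T(zI-L)^{-1}y|$. Thus $\omega(S)\ge n^{b-1/2}\nu(S)\ge\nu(S)$.
\end{proof}

\begin{lemma}\longthmtitle{Eigenvectors do not decay too fast}\label{lem:random}
Under the assumptions of Theorem~\ref{thm:main}, the following hold with probability at least $1-C/n$.
\begin{enumerate}
\item[(i)] The eigenvalues of $M$ are simple and differ by at least $n^{-2a-3}$.
\item[(ii)] For every unit eigenvector $\varphi$, every node $v$ with $\varphi_v^2\ge1/n$, and every node $s$,
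\[
|\varphi_s|\ge n^{-C_2\Delta\operatorname{dist}(v,s)}|\varphi_v|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\gamma=n^{-2a-3}$. There are at most $3/\gamma$ intervals of length $2\gamma$ such that any two points of $[-1,1]$ at distance less than $\gamma$ lie in one of them. By~\eqref{eq:minami}, the probability of failure is at most $(3/\gamma)(2\pi n^{a+1}\gamma)^2=12\pi^2/n$.

(ii) Put $\theta=n^{-2a-5}$. Fix a node $v$ and a deterministic $\lambda\in[-1,1]$, and let $G=M-\lambda I$. Almost surely, all principal submatrices of $G$ are invertible. Let $\psi$ be the unique vector with $\psi_v=1$ and $(G\psi)_u=0$ for all $u\ne v$. It does not depend on $\xi_v$.

Fix $s\ne v$, and let $\Pi$ be the node set of a shortest path from $v$ to $s$, with $d$ edges. Let $O$ be the set of nodes outside $\Pi$ that are adjacent to $\Pi$, and put $U=\Pi\cup O$ and $Z=\Nc\setminus U$. Then $|U|\le(\Delta+1)(d+1)\le4\Delta d$. Consider the Schur complement
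\[
G'=G[U,U]-G[U,Z]\,G[Z,Z]^{-1}G[Z,U],
\]
with $G'=G$ if $Z$ is empty. The subtracted term is supported on $O\times O$ and depends only on $(\xi_u)_{u\in Z}$. Cramer's rule, after cancellation of $\det G[Z,Z]$, gives
\[
|\psi_s|=\frac{|\det G'[U\setminus\{v\},U\setminus\{s\}]|}{|\det G'[U\setminus\{v\},U\setminus\{v\}]|}.
\]
By~\eqref{eq:wegner}, $\|G[Z,Z]^{-1}\|\le1/\theta$ except with probability $2n^{a+1}\theta$. When this bound holds, $\|G'\|\le3/\theta$ and the denominator is at most $(3/\theta)^{|U|}$.

The determinant in the numerator is affine in each variable $\xi_u$, $u\in O$. The coefficient of $\prod_{u\in O}\xi_u$ is $\pm\det G[\Pi\setminus\{v\},\Pi\setminus\{s\}]$. A shortest path has no chords, so in the order of the path this last matrix is triangular, with the edge weights on its diagonal. The coefficient thus has magnitude at least $n^{-ad}$. If $F_0$ and $F_1$ are independent of $\xi_u$, then
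\[
\mathbb P\big(|\xi_uF_1+F_0|<\theta|F_1|\big)\le2n^a\theta.
\]
Applying this to one variable of $O$ at a time, we find that the numerator is at least $n^{-ad}\theta^{|O|}$ except with probability $2n^{a+1}\theta$. For a suitable $C_2$, a union bound over $s$ now shows that
\begin{equation}\label{eq:psi}
|\psi_s|\ge n^{-C_2\Delta\operatorname{dist}(v,s)}\qquad\text{for all }s\in\Nc,
\end{equation}
except with probability $4n^{a+2}\theta$.

We next pass from a fixed $\lambda$ to the eigenvalues. Let $B_v$ be the set of $\lambda\in[-1,1]$ for which $G[\Nc\setminus\{v\},\Nc\setminus\{v\}]$ is singular or~\eqref{eq:psi} fails. This set does not depend on $\xi_v$, and $\mathbb E|B_v|\le8n^{a+2}\theta$ by Fubini's theorem. Integrating first over $\xi_v$ and using~\eqref{eq:avg}, we obtain
\[
\mathbb E\sum_{v\in\Nc}e_v^T\mathbf 1_{B_v}(M)e_v\le n\cdot n^a\cdot8n^{a+2}\theta=8n^{-2}.
\]
With probability at least $1-8/n$, the sum is less than $1/n$. On this event, let $(\lambda,\varphi)$ be an eigenpair with $\|\varphi\|=1$ and $\varphi_v^2\ge1/n$. Then $\lambda\notin B_v$. Hence $\varphi=\varphi_v\psi$ with $\psi$ satisfying~\eqref{eq:psi}.
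\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:main}]
The network is dissipative, so the lower bounds follow from Theorem~\ref{thm:det}(ii). For the upper bound, take $b=2a+4$ and work on the event of Lemma~\ref{lem:random}, which does not depend on $\tau$. The balls of radius $\lfloor\rho/2\rfloor$ about the nodes of $S$ are disjoint, and by connectivity each contains at least $\rho/2$ nodes. Hence $|S|\le2n/\rho$ and $\tau|S|\le2\Lambda$. By maximality, every node is within distance $\rho$ of $S$. Every unit vector has an entry with $\varphi_v^2\ge1/n$, so Lemmas~\ref{lem:eig} and~\ref{lem:random} give
\[
\omega(S)\ge\nu(S)\ge n^{-1/2-C_2\Delta\rho}.
\]
We may therefore take $h=(C_2+1)\Delta\rho\log n\le C\Lambda$. Then~\eqref{eq:Phi} gives $\Phi\le C\Lambda\le n^3$, and~\eqref{eq:claim} completes the proof.
\end{proof}

\begin{proof}[\bfseries Proof of Proposition~\ref{prop:sample}]
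The lower bounds use $\sigma$ only through~\eqref{eq:tail}, which holds for all $T_s\le1$. The upper bounds use it only through Lemma~\ref{lem:interp}, with $J\le C\Phi/\log n$, and the stated conditions ensure $\tau/T_s\ge J$. Finally, let $k=\lceil\alpha n\rceil-1$ and choose a unit vector $y\in Y$ such that $f_y$ vanishes at the first $k$ sampling ages. Then~\eqref{eq:decay} gives $y^T\Wc y\le Ce^{-2\alpha kT_s}$.
\end{proof}

\end{document}
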